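# Drive vs. Scale: One Rescaled Feature Can Collapse a Supercritical Linear JEPA

Claude

*Autonomous unpublished manuscript*

## Abstract

The drive–decay theory of De Melo Costa et al. bounds the rank that can emerge in a linear Joint-Embedding Predictive Architecture (JEPA) by a count of supercritical modes. In their experiments this count also tracks the trained effective rank. We show that the bound has no converse, even when spectral decoupling fails by an arbitrarily small amount. We use their linear model, with a jointly trained predictor, population gradient flow and no weight decay.

For every $N\ge2$ we give two datasets with $N$ features that differ only in the unit of one feature. They have the same stability ratios, all slightly above one. With mild masking, a slow teacher, a near-identity predictor and a small Gaussian encoder initialisation, the long-run effective rank is, with high probability, arbitrarily close to $N$ on one dataset and to $1$ on the other. Larger ratios do not remove the obstruction: for generic correlations, as one feature's scale tends to zero, every nonzero equilibrium reachable from a scaled identity predictor and a small encoder has a geometrically decaying embedding spectrum. For large ratios of order $\mu$, we show that $m$ features of scale $\delta$ weaken about $m\log(1/\delta)/(2\log\mu)$ equilibrium directions in the worst case, with an asymptotically sharp constant.

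## 1 Introduction

A JEPA trains an encoder and a predictor to match the output of an exponential moving average (EMA) of the encoder. The zero encoder solves this task, so one would like to know before training whether a configuration will collapse. De Melo Costa et al. [1] attach to each mode of the linearised flow a ratio $\mu$ of drive to decay. The modes with $\mu>1$ give a *rank budget*, which bounds the rank of the growing part of the encoder from above.

On their tabular benchmarks the budget correlates with the effective rank after training. They also measure the failure of their decoupling assumption by a commutator, and take a small commutator as a sign that the theory applies. Could the budget therefore be improved to a guarantee? That is, do many supercritical modes and a small commutator force a large trained effective rank?

They do not. The ratios ignore the units of the features, whereas training conserves a quantity that depends on those units. A feature of small scale needs large weights, and its single column of weights uses up the norm that the conservation law allows. The predictor can then stretch only one direction, although at equilibrium it needs an enlarged eigenvalue for every learned mode. This forces its eigenvectors, which are the embeddings of those modes, to be nearly dependent. Our contributions are:

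- **A maximal separation.** With mild masking and a slow teacher, rescaling one feature can take the trained effective rank from nearly $N$ to nearly $1$, at identical ratios and an arbitrarily small commutator (Theorem 3.4).
- **Limits of the usual controls.** For generic correlations and one sufficiently small feature scale, the equilibrium spectrum decays geometrically at any supercritical predictor scale (Theorem 4.1). With a slow enough teacher, embeddings shrink to the order of that feature's scale (Theorem 4.2). At a fixed EMA rate, equilibria of rank at least two are unstable (Theorem 4.3). These results assume bounds on the conserved quantity, which a scaled identity predictor and a small encoder satisfy.
- **A sharp count.** We bound the number of directions that small-scale features can weaken at equilibrium, and give an asymptotically matching example (Theorem 4.4).

## 2 Related Work

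**Dynamics of non-contrastive learning.** Tian et al. [2] established the conservation law that we use; see [3] for its supervised form. Their main analysis assumes isotropic data, and Littwin et al. [4] assume diagonal covariances. Both assumptions exclude correlated features of unequal scale. Ponce et al. [5] allow general covariances and, with weight decay, describe full-rank equilibria by a quadratic matrix equation. We meet a related equation without weight decay, and study the spectrum of its solutions.

**Known routes to collapse.** Arbel et al. [6] show that collapsed equilibria can be stable for a flow in function space with a ridge-optimal predictor. That flow does not depend on feature units. Chen [7] constructs objectives whose optima discard a task, and a scalar model whose collapsed state is locally attracting. In our separation every mode of the collapsed state is supercritical. It is noted in [1] that a *frozen* predictor lets the fastest mode dominate. We train the predictor, and on standardised data the same training keeps nearly the full rank.

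**Tools.** Assumption 3.1 is the Hautus controllability test [8]. The fast spectral decay of solutions of Lyapunov equations with low-rank forcing is classical [9, 10], and our decay estimates adapt that argument. We use layer imbalance to contract the residual as in [11], and pass from an Oja-type flow to a Riccati equation as in [12].

## 3 Drive vs. Scale: Analysis of the Jointly Trained Flow

### 3.1 Linear Model with Quiet Features

Let $\Sigma_0\succ0$ be an $N\times N$ second-moment matrix with unit diagonal. Multiply the first $m$ features, $1\le m<N$, by $\delta\in(0,1]$, and call them *quiet*. The second moment becomes
$$\Sigma=D^{1/2}\Sigma_0D^{1/2},\qquad D=\operatorname{diag}(\delta^2I_m,I_{N-m}).$$
We use the Bernoulli masks of [1], with context keep probability $p\in(0,1)$ and target keep probability $p_{tgt}\in(0,1]$. Put
$$A=\Sigma_{11}=p^2\Sigma+p(1-p)D,\qquad C=p_{tgt}\Sigma_{X1}=c\,\Sigma,\qquad c=p\,p_{tgt}.$$
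The encoder $W\in\mathbb R^{d\times N}$, teacher $W_a$ and predictor $B\in\mathbb R^{d\times d}$ (written $W_p$ in [1]) follow
$$\dot W=B^\top E,\qquad \dot B=EW^\top,\qquad \dot W_a=\beta(W-W_a),\qquad E=W_aC-BWA,\tag{1}$$
with $\beta>0$. Differentiation shows that
$$K=B^\top B-WW^\top$$
is conserved.

Set $L=D^{1/2}\Sigma_0^{1/2}$, $Z=WL$ and $Z_a=W_aL$. Then $ZZ^\top$ is the second moment of the embeddings. Let $z_1\ge z_2\ge\cdots$ be the singular values of $Z$, padded with zeros. For $Z\neq0$, the effective rank $\operatorname{ERank}(Z)$ is the exponential of the entropy of $(z_j/\sum_i z_i)_j$. Unmarked matrix norms are spectral norms, and $\kappa=\|\Sigma_0^{-1}\|\ge1$.

The symmetric matrix
$$R=p_{tgt}\big(pI+(1-p)\Sigma_0^{-1}\big)^{-1}$$
does not depend on $\delta$. Write $\rho_1\ge\dots\ge\rho_N>0$ for its eigenvalues. We have
$$C=cLL^\top,\qquad A=cLR^{-1}L^\top,\qquad E=c\,(Z_aR-BZ)R^{-1}L^\top.\tag{2}$$

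**Assumption 3.1 (Connected quiet features).** No eigenvector of $\Sigma_0$ vanishes on all the quiet coordinates.

For $m=1$ this holds for $\Sigma_0=(\varrho^{|i-j|})$ with $0<\varrho<1$, whose inverse is irreducible and tridiagonal. It is equivalent to the polynomial condition $\det[e_1,\Sigma_0e_1,\dots,\Sigma_0^{N-1}e_1]\ne0$, so it holds for almost every $\Sigma_0$.

**Assumption 3.2 (Predictor band).** For some $0<s\le\alpha<\rho_1$, we have $s^2I\preceq K\preceq\alpha^2I$, and no $\rho_k$ lies in $(s,\alpha]$.

This holds if $B(0)=\alpha I$, where $\alpha<\rho_1$ is not an eigenvalue of $R$, and $W(0)$ is small. The required smallness does not depend on $\delta$.

### 3.2 What the Jacobian Sees

At $B=\alpha I$, the drive on each encoder row is $\alpha C$ and the decay is $\alpha^2A$. By (2), their generalised eigenvalues are
$$\mu_k=\rho_k/\alpha .$$
At $\delta=1$ decoupling is exact, and these are the ratios of [1]. The rank budget is then $\min(d,r)$, where $r=\#\{k:\mu_k>1\}$. We write $\mu_*=\rho_*/\alpha$ for the smallest ratio above one.

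**Proposition 3.3 (Escape ignores units).** Suppose no $\mu_k$ equals one. For every $\delta\in(0,1]$ and $\beta>0$, the Jacobian of (1) at $W=W_a=0$, $B=\alpha I$ has exactly $dr$ eigenvalues with positive real part. The singular-value ratios $\tilde\mu_{k\ell}=\lambda_k(C)/(\alpha\lambda_k(A))$ of [1] lie in $[\mu_N,\mu_1]$. The predictor-side commutator is zero, and
$$C_\Sigma:=\frac{\|[\Sigma_{11},\Sigma_{X1}]\|_F}{\|\Sigma_{11}\|_F\|\Sigma_{X1}\|_F}\le(1-p)\,\delta\sqrt{\frac{2m}{N-m}} .$$

The proof is in Appendix A. If $\mu_N>1$, both versions of the ratio give the full budget $\min(d,N)$ at every $\delta$.

### 3.3 Same Ratios, Opposite Ranks

**Theorem 3.4 (The rank budget has no converse).** Let $m=1$ and $d=N$, and let Assumption 3.1 hold. Fix $p_{tgt}$ and $\eta\in(0,1)$. There are $h>\kappa$, $\delta_1\in(0,\eta)$ and $\omega_0>0$ such that the following holds for every $\omega\in(0,\omega_0]$ and all $\epsilon,\beta>0$ that are sufficiently small, depending on $\omega$. Set
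$$p=1-\epsilon,\qquad \alpha=\frac{p_{tgt}}{1+(h-1)\epsilon},\qquad B(0)=\alpha I,\qquad W(0)=W_a(0)=\alpha\sqrt\epsilon\,\omega\,\Xi,$$
where $\Xi$ has independent standard Gaussian entries. Then every $\mu_k$ exceeds one, and with probability at least $1-\eta$ both of the following hold:
$$\begin{aligned}
\liminf_{t\to\infty}\operatorname{ERank}(Z(t))&\ge\operatorname{ERank}(\Sigma_0^{1/2})-\eta &&\text{for }\delta=1,\\
\limsup_{t\to\infty}\operatorname{ERank}(Z(t))&\le1+\eta &&\text{for }\delta=\delta_1.
\end{aligned}$$

The proof is in Appendix E. For $\Sigma_0=(\varrho^{|i-j|})$ with small $\varrho$, the first bound is arbitrarily close to $N$, so the gap is the largest possible. The rescaled inputs themselves still have effective rank close to $N-1$. The loss of rank is produced by training.

> The stability ratios decide how many modes leave the origin. They give no nontrivial lower bound on the trained effective rank, however small a nonzero commutator is.

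## 4 Controlling the Collapse: Three Mechanisms

Theorem 3.4 uses mild masking and ratios close to one. The results of this section allow any $p\in(0,1)$ and arbitrarily large ratios.

**Mechanism 1: Predictor scaling.** Shrinking $\alpha$ raises every ratio. When a feature is sufficiently quiet, it also tightens an upper bound on the effective rank. Define
$$\psi(q)=\frac{q^{-q/(1-q)}}{1-q},\qquad 0<q<1 .$$

**Theorem 4.1 (Equilibria have geometric spectra).** Under Assumptions 3.1 and 3.2 there is $M=M(\Sigma_0,m,p,p_{tgt},s)$ such that, for all $d,\beta,\delta$, every equilibrium of (1) satisfies
$$z_1\le M\delta,\qquad z_{j+m}\le q\,z_j\quad(j\ge1),\qquad q=\mu_*^{-1}\sqrt{1+\kappa M^2\delta^2/\alpha^2}.$$
If $Z\ne0$ and $q<1$, then $\operatorname{ERank}(Z)\le m\,\psi(q)$. The order $\delta$ is exact: under Assumption 3.2 alone, every nonzero $z_j$ is at least $\delta\alpha\sqrt{(\mu_*^2-1)/\kappa}$.

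For one quiet feature, the bound tends to $\psi(1/\mu_*)$ as $\delta\to0$, in every dimension. This equals $4$ at $\mu_*=2$, is below $1.44$ at $\mu_*=10$, and tends to $1$ as $\mu_*\to\infty$. The bound covers equilibria of full algebraic rank, which exist when $d=N$ and $\mu_N>1$ (Lemma C.1). The proof is in Appendix C.

**Mechanism 2: The EMA rate.** Equilibria do not depend on $\beta$, so no EMA rate leads to a limit outside Theorem 4.1. For a slow teacher, the bound on $z_1$ needs no convergence assumption.

**Theorem 4.2 (Slow teacher).** Let Assumption 3.1 hold and fix $s>0$. There are $c_0,M>0$, depending only on $\Sigma_0,m,p,p_{tgt},s$, such that for $\beta\le c_0\delta^2$ every trajectory with $K\succeq s^2I$ obeys
$$\|Z(t)\|\le M\delta+Me^{-\beta t/8}\big(\|Z_a(0)\|_F+\|B(0)Z(0)\|_F\big).$$

Here the predictor need not be symmetric, and the encoder need not start small. If instead $\beta$ is fixed as $\delta\to0$, even the algebraic rank of a stable limit is at most one.

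**Theorem 4.3 (Fixed teacher rate).** Let $m=1$, let Assumption 3.1 hold, and fix $p,p_{tgt},\alpha,\beta,d$. There is $\delta_0>0$ such that, for $\delta<\delta_0$, every equilibrium with $\|K-\alpha^2I\|<\delta_0$ and $\operatorname{rank}W\ge2$ has a Jacobian eigenvalue with positive real part. Among initial states $(W,W_a,B)$ with $\|K-\alpha^2I\|<\delta_0$, those that converge to a state with $\operatorname{rank}W\ge2$ have Lebesgue measure zero.

The proofs are in Appendices B and D.

**Mechanism 3: Bounding the feature scales.** How much can be lost at a given $\delta$? Call a singular value *weak* if $0<z_j\le\alpha/\sqrt\kappa$. By Theorem 4.1, every nonzero singular value at a standardised equilibrium is at least $\sqrt{\mu_*^2-1}$ times this threshold. So for $\mu_*>\sqrt2$, standardised data have no weak values.

**Theorem 4.4 (Number of weak directions).**

1. Under Assumption 3.2 with $\mu_*>\sqrt2$, every equilibrium has at most
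$$m\,\frac{\log(1+\mu_1^2/(2\delta))}{\log(\mu_*^2/2)}$$
weak singular values.
2. Let $n\ge2$, $\mu\ge2$, $d=N=mn$ and $\Sigma_0=(2^{-|i-j|})_{i,j\le n}\otimes I_m$. Take $p=1/2$, $p_{tgt}=1$, $\alpha=1/(2\mu)$ and $s=\alpha/2$. Then all ratios lie in $[\mu,3\mu]$. Full-rank equilibria satisfying Assumption 3.2 exist, and each has at least
$$m\,\min\Big\{n,\Big\lfloor\frac{\log(1/\delta)}{\log(225\mu^2)}\Big\rfloor\Big\}$$
weak singular values.

The quotient of the two bounds tends to one as $n\to\infty$, $\delta\to0$ and $\mu\to\infty$, in that order. The proof is in Appendix C.

## 5 Discussion

These results are consistent with the theorems of [1], which concern escape from the origin and upper bounds on rank. They show what an extension to a lower bound would require: information about feature scales beyond the ratios and the smallness of the commutator. They also give a reason to standardise inputs. Standardisation makes data-side decoupling exact, whereas min–max normalisation can leave a heavy-tailed feature with a very small scale.

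**Limitations.** We treat the linear model under population gradient flow and report no experiments. Weight decay and adaptive optimisers break the conservation law and are not covered. Theorem 3.4 follows the effective rank along trajectories only for mild masking, a slow teacher and ratios near one. For large ratios, our effective-rank bound concerns equilibria, and we do not describe the non-convergent trajectories that Theorem 4.3 leaves possible. Finally, Theorem 4.4 shows that at fixed ratios above $\sqrt2$, one feature must be exponentially quiet in $N$ to weaken all $N$ directions.

## 6 Conclusion

The rank budget cannot be turned into a guarantee on trained effective rank by requiring approximate decoupling. Two linear JEPAs with the same ratios and the same initialisation can end at opposite extremes of effective rank. At equilibrium, the worst-case number of weakened directions is proportional to the number of quiet features and logarithmic in their scale.

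## Appendix A. Basic Estimates

Derivatives of norms are upper right derivatives. Solutions of (1) exist for all $t\ge0$. Indeed,
$$\tfrac12\tfrac{d}{dt}\|W\|_F^2=\langle BW,W_aC-BWA\rangle\le\tfrac14\|W_aCA^{-1/2}\|_F^2,$$
so $(W,W_a)$ grows at most exponentially, and conservation of $K$ then bounds $B$.

### A.1 Proof of Proposition 3.3

The linearisation of $\dot B$ vanishes. Each encoder row obeys $\dot w=\alpha Cw_a-\alpha^2Aw$ and $\dot w_a=\beta(w-w_a)$. An eigenvalue $\lambda$ of this system on the imaginary axis would give $x\neq0$ with
$$\big[\lambda^2I+\lambda(\alpha^2A+\beta I)+\beta(\alpha^2A-\alpha C)\big]x=0 .$$
Multiplying by $x^*$ and taking imaginary parts gives $\lambda=0$. This is impossible, since $\alpha^2A-\alpha C=c\alpha L(\alpha R^{-1}-I)L^\top$ is invertible. The number of unstable eigenvalues is therefore constant in $\delta$. At $\delta=1$ the matrices $A$ and $C$ commute, and the resulting scalar quadratics have one unstable root for each $\mu_k>1$ and no others.

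By (2), $\rho_NA\preceq C\preceq\rho_1A$, which gives the claim about $\tilde\mu_{k\ell}$. The predictor-side operators are scalar, so they commute. Finally, $[\Sigma_{11},\Sigma_{X1}]=p^2(1-p)[D,\Sigma]$, as observed in [1]. The matrix $[D,\Sigma]$ has at most $2m(N-m)$ nonzero entries, each at most $\delta$ in modulus. Both norms in the denominator of $C_\Sigma$ are at least $p\sqrt{N-m}$. ∎

### A.2 Weights and embeddings

Let $J$ consist of the first $m$ columns of $I_N$. Put $W_q=WJ$ and $g=\Sigma_0^{-1/2}J$, so that $Zg=\delta W_q$. We have $WDW^\top=Z\Sigma_0^{-1}Z^\top$, together with $I\preceq JJ^\top+D$ and $I\preceq\delta^{-2}D$. Hence
$$WW^\top\preceq W_qW_q^\top+\kappa ZZ^\top,\qquad WW^\top\preceq\kappa\delta^{-2}ZZ^\top.\tag{3}$$
If $K\succeq0$ and $YY^\top\preceq WW^\top$, then $Y^\top B^\top BY\succeq(Y^\top Y)^2$, so
$$\|Y\|^2\le\|BY\|.\tag{4}$$
This applies to $Y=W_q$ and to $Y=WD^{1/2}$.

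**Lemma A.1.** Let Assumption 3.1 hold, and let $T$ be symmetric with the same eigenspaces as $\Sigma_0$. Then the columns of $g,Tg,\dots,T^{N-1}g$ span $\mathbb R^N$.

*Proof.* The orthogonal complement of their span is $T$-invariant. If it is nonzero, it contains an eigenvector $u$ of $\Sigma_0$ with $g^\top u=0$. Then $J^\top u=0$, a contradiction. ∎

**Lemma A.2.** Let $G=Z_aR-BZ$ and $e=\|GR^{-1/2}\|_F$. If $K\succeq s^2I$, then
$$\dot e\le\beta\sqrt{\rho_1}\,\|Z-Z_a\|_F-\lambda e,\qquad \lambda=s^2p\delta^2/\kappa .$$

*Proof.* We have $\dot G=\beta(Z-Z_a)R-(EW^\top W+BB^\top E)L$, and (2) gives $LR^{-1}G^\top=E^\top/c$. Therefore
$$\tfrac12\tfrac{d}{dt}e^2=\beta\langle Z-Z_a,G\rangle-c^{-1}\big(\|EW^\top\|_F^2+\|B^\top E\|_F^2\big).$$
Now $\sigma_{\min}(B)\ge s$, and (2) gives $\|E\|_F^2\ge c\,\lambda_{\min}(A)e^2$. Also $A=pD^{1/2}(p\Sigma_0+(1-p)I)D^{1/2}\succeq(p\delta^2/\kappa)I$. Divide by $e$. Where $e=0$ we have $E=0$, and the bound follows directly from the formula for $\dot G$. ∎

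**Lemma A.3.** If $Z\neq0$ and $z_{j+m}\le qz_j$ for all $j$, with $0<q<1$, then $\operatorname{ERank}(Z)\le m\psi(q)$.

*Proof.* Group the normalised singular values into consecutive blocks of size $m$, with masses $\pi_0,\pi_1,\dots$. Since $\pi_{i+1}\le q\pi_i$, the mean $a=\sum i\pi_i$ satisfies $a\le q(a+1)$, so $a\le q/(1-q)$. Gibbs' inequality against the distribution $(1-q)q^i$ bounds the entropy of $\pi$ by $-\log(1-q)-a\log q\le\log\psi(q)$. The entropy within each block is at most $\log m$. ∎

## Appendix B. Proof of the Slow-Teacher Bound (Theorem 4.2)

All constants in this appendix depend only on $\Sigma_0,m,p,p_{tgt},s$.

**Step 1: An adapted norm.** Put
$$y_j=Z_aR^{-j}g,\qquad \Theta=\sum_{j=0}^{N-1}(s/2)^j\|y_j\| .$$
By Lemma A.1, the matrix $[g,R^{-1}g,\dots,R^{-(N-1)}g]$ has a right inverse. So $\Theta$ is comparable to $\|Z_a\|_F$, uniformly in $d$. Since $Z=B^{-1}(Z_aR-G)$ and $\|B^{-1}\|\le1/s$, both $\|Z\|_F$ and $\|BZ\|_F$ are $O(\Theta+e)$.

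**Step 2: Each term is driven by the previous one.** The EMA equation gives
$$\tfrac{d}{dt}\|y_j\|\le\beta\big(\|ZR^{-j}g\|-\|y_j\|\big).$$
For $j\ge1$, the formula for $Z$ gives $\|ZR^{-j}g\|\le\|y_{j-1}\|/s+O(e)$. After weighting and summing, the terms $\|y_{j-1}\|/s$ contribute at most $\Theta/2$. For $j=0$, (4) gives
$$\|Zg\|^2=\delta^2\|W_q\|^2\le\delta\|BZg\|=O\big(\delta(\Theta+e)\big),$$
so $\|Zg\|\le(\Theta+e)/4+O(\delta)$. With Lemma A.2, we obtain constants $M_1,M_2>0$ such that
$$\dot\Theta\le\beta\big(-\Theta/4+M_1e+M_1\delta\big),\qquad \dot e\le M_2\beta(\Theta+e)-\lambda e .$$

**Step 3: A Lyapunov function.** Let $\Psi=\Theta+e/(8M_2)$. Suppose $\beta(8M_1M_2+M_2+1/8)\le\lambda$, which is a condition of the form $\beta\le c_0\delta^2$. Then
$$\dot\Psi\le-\beta\Psi/8+M_1\beta\delta,\qquad\text{so}\qquad\Psi(t)\le e^{-\beta t/8}\Psi(0)+8M_1\delta .$$
Finally, $\|Z\|=O(\Psi)$ and $\Psi(0)=O(\|Z_a(0)\|_F+\|B(0)Z(0)\|_F)$. ∎

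## Appendix C. The Spectrum at Equilibrium

At an equilibrium with $K\succ0$, the predictor is invertible. Hence $E=0$ and $W_a=W$, and (2) becomes
$$BZ=ZR.\tag{5}$$

### C.1 Proof of Theorem 4.1

An equilibrium is a constant trajectory for every $\beta$. Applying Theorem 4.2 with a small $\beta$ and letting $t\to\infty$ gives $z_1\le M\delta$. The rest of the proof uses Assumption 3.1 only through this bound.

Suppose $Ru=\rho u$ and $y=Zu\ne0$. By (5), $By=\rho y$. Since $y$ lies in the column space of $W$,
$$\rho^2|y|^2=y^\top Ky+|W^\top y|^2>s^2|y|^2 .$$
Assumption 3.2 then gives $\rho\ge\rho_*$. So $ZR$ is unchanged if all eigenvalues of $R$ below $\rho_*$ are raised to $\rho_*$. It follows that
$$\sigma_j(BZ)=\sigma_j(ZR)\ge\rho_*z_j.\tag{6}$$
With $Q=Z^\top Z$, the first inequality in (3) gives
$$(BZ)^\top BZ\preceq\alpha^2Q+\kappa Q^2+Z^\top W_qW_q^\top Z .$$
The last term has rank at most $m$. Weyl's inequality and (6) yield
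$$\rho_*^2z_{j+m}^2\le z_j^2(\alpha^2+\kappa z_j^2).$$
Insert $z_j\le M\delta$ and apply Lemma A.3. The second inequality in (3) gives, in the same way, $\rho_*^2z_j^2\le z_j^2(\alpha^2+\kappa\delta^{-2}z_j^2)$. This is the lower bound. ∎

### C.2 Existence of full-rank equilibria

**Lemma C.1.** If $d=N$ and $\mu_N>1$, there is an equilibrium with $K=\alpha^2I$ and $W$ invertible.

*Proof.* Put $T=LRL^{-1}$. The function $f(x)=(\sqrt{\alpha^4+4x}-\alpha^2)/2$ is operator monotone and inverts $y\mapsto\alpha^2y+y^2$ on $[0,\infty)$. Thus $\Phi(S)=f(T^\top ST)$ preserves the semidefinite order.

For $S=a\Sigma^{-1}$ with $a>0$, we have $\rho_N^2S\preceq T^\top ST\preceq\rho_1^2S$. So $\Phi(S)\succeq S$ for small $a$, and $\Phi(S)\preceq S$ for large $a$. The iterates from a small $a$ therefore increase to a fixed point $S\succ0$, which satisfies $T^\top ST=\alpha^2S+S^2$. Take $W=W_a=S^{1/2}$ and $B=WTW^{-1}$. Then (5) holds and $B^\top B=\alpha^2I+WW^\top$. ∎

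### C.3 Proof of Theorem 4.4

**Step 1: The quiet weights.** Let $V=WD^{1/2}=Z\Sigma_0^{-1/2}$. By (5), $BV=VR$. Then (4) gives $\|V\|^2\le\rho_1\|V\|$, so $\|V\|\le\rho_1$. Applying (4) again,
$$\|W_q\|^2\le\|BW_q\|=\delta^{-1}\|VRJ\|\le\rho_1^2/\delta.\tag{7}$$

**Step 2: The upper bound.** Suppose there are $k\ge1$ weak values. Collect them in a diagonal matrix $\Lambda$, with left and right singular vectors $Y$ and $\Pi$, so that $Z\Pi=Y\Lambda$. The matrices $BZ$ and $Z$ have the same row space, and it contains the columns of $\Pi$. By Cauchy interlacing on that space, $\det(\Pi^\top Z^\top B^\top BZ\Pi)$ is at least the product of the $k$ smallest nonzero values $\sigma_j(BZ)^2$. By (6), this product is at least $\rho_*^{2k}\det\Lambda^2$. Cancelling $\det\Lambda^2$ gives
$$\rho_*^{2k}\le\det(Y^\top B^\top BY).$$
By (3) and the definition of a weak value, $Y^\top B^\top BY\preceq2\alpha^2I+Y^\top W_qW_q^\top Y$. The last term has rank at most $m$, so (7) gives
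$$\rho_*^{2k}\le(2\alpha^2)^k\big(1+\mu_1^2/(2\delta)\big)^m.$$
Taking logarithms proves part 1.

**Step 3: The example.** The inverse of $(2^{-|i-j|})$ is tridiagonal. Its off-diagonal entries are $-2/3$, and its diagonal entries are $5/3$, except for $4/3$ at the two ends. By Gershgorin's theorem its spectrum lies in $[1/3,3]$. Thus $\kappa\le3$ and $\|\Sigma_0\|\le3$. Since $R^{-1}=(I+\Sigma_0^{-1})/2$, every $\rho_k$ lies in $[1/2,3/2]$. This gives the range of the ratios, and Lemma C.1 gives existence.

Split $V$ into blocks $V_1,\dots,V_n$ of $m$ columns, and set $V_0=0$. For $j<n$, the identity $VR^{-1}=B^{-1}V$ reads
$$-\tfrac13V_{j-1}+a_jV_j-\tfrac13V_{j+1}=B^{-1}V_j,\qquad 0<a_j\le\tfrac43 .$$
As $\|B^{-1}\|\le4\mu$, we get $\|V_{j+1}\|\le(12\mu+4)\|V_j\|+\|V_{j-1}\|$. By (7), $\|V_1\|=\delta\|W_q\|\le\frac32\sqrt\delta$. Induction gives $\|V_j\|\le\frac32(15\mu)^{j-1}\sqrt\delta$.

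If $\ell\le n$ and $(15\mu)^\ell\sqrt\delta\le1$, the first $\ell$ blocks together have norm at most $2/(15\mu)$. So $Z=V\Sigma_0^{1/2}$ has $m\ell$ singular values that are at most
$$\frac{2\sqrt3}{15\mu}<\frac1{2\sqrt3\,\mu}\le\frac{\alpha}{\sqrt\kappa}.$$
At a full-rank equilibrium they are nonzero. ∎

## Appendix D. Proof of Instability (Theorem 4.3)

Suppose the first claim fails. Then there are $\delta_i\to0$ and equilibria $(W_i,W_i,B_i)$ of rank at least two, with $K_i\to\alpha^2I$, whose Jacobians have no eigenvalue with positive real part.

**Step 1: A limiting equilibrium.** Theorem 4.2, applied to constant trajectories with $s=\alpha/2$, gives $Z_i=O(\delta_i)$. So the first column of $W_i$ is bounded and the other columns tend to zero. The identity $B_i^\top B_i=K_i+W_iW_i^\top$ bounds $B_i$. Along a subsequence,
$$W_i\to ve_1^\top,\qquad B_i\to B,\qquad B^\top B=\alpha^2I+vv^\top .$$
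With $m=1$, Assumption 3.1 makes the eigenvalues of $\Sigma_0$, and hence of $R$, simple. Let $u_k$ be the eigenvector for $\rho_k$. By (5), the nonzero vectors $Z_iu_k$ form an eigenbasis for $B_i$ on the column space of $W_i$.

Pass to a subsequence on which $\mathcal I=\{k:Z_iu_k\ne0\}$ is constant and the column spaces converge to a space $\mathcal V$. Then $|\mathcal I|\ge2$ and $v\in\mathcal V$. The matrix $B$ preserves $\mathcal V$, with eigenvalues $\rho_k$, $k\in\mathcal I$, on it. The matrix $B^\top=(B^\top B)B^{-1}$ also preserves $\mathcal V$.

**Step 2: An interlacing mode.** Let $\Sigma_0'$ be $\Sigma_0$ without its first row and column. For unit eigenvectors $u_k$,
$$\frac{\det(xI-\Sigma_0')}{\det(xI-\Sigma_0)}=\sum_k\frac{(e_1^\top u_k)^2}{x-\lambda_k(\Sigma_0)} .$$
All residues are positive, so the two spectra interlace strictly. Let $j=\max\mathcal I\ge2$. Choose an eigenvector of $\Sigma_0'$ whose eigenvalue lies in $(\lambda_j(\Sigma_0),\lambda_{j-1}(\Sigma_0))$, and extend it by a zero first coordinate to a vector $f$. The map $x\mapsto p_{tgt}x/(1-p+px)$ is strictly increasing. So at $\delta=0$,
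$$Af=af,\qquad Cf=a\theta f,\qquad a>0,\qquad\rho_j<\theta<\rho_{j-1}.$$

**Step 3: A positive eigenvalue.** The vector field (1) is polynomial in $\delta$, and at $\delta=0$ the limiting state has $E=0$. Perturb $(W,W_a,B)$ by $(xf^\top,yf^\top,0)$ with $x,y\in\mathcal V$. Since $f^\top e_1=0$, these perturbations form an invariant subspace of the Jacobian, on which
$$\dot x=aB^\top(\theta y-Bx),\qquad\dot y=\beta(x-y).$$
The monic characteristic polynomial of this system has constant term
$$(a\beta)^{|\mathcal I|}\prod_{k\in\mathcal I}\rho_k(\rho_k-\theta).$$
Only the factor with $k=j$ is negative, so the polynomial has a positive root. By continuity of eigenvalues, the $i$th Jacobian has an eigenvalue with positive real part for large $i$. This is a contradiction.

**Step 4: Almost every initial state.** We use the following result of [13]. If $\phi:\mathbb R^n\to\mathbb R^n$ is $C^1$ with everywhere invertible derivative, then the points whose iterates converge to a fixed point where the derivative has spectral radius above one form a null set. The time-one map of (1) meets these hypotheses. Since $K$ is conserved and the limit of a convergent trajectory is an equilibrium, the second claim follows. ∎

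## Appendix E. Proof of the Separation (Theorem 3.4)

Fix $h>\kappa$ and put $H=hI-\Sigma_0^{-1}\succ0$. With $p$ and $\alpha$ as in the theorem,
$$R/\alpha=I+\epsilon H\big((1-\epsilon)I+\epsilon\Sigma_0^{-1}\big)^{-1}\succ I.\tag{8}$$
So all ratios exceed one. Define
$$P_\delta=\int_0^\infty e^{-Hu}L^{-1}L^{-\top}e^{-Hu}\,du,\qquad\text{where}\quad L^{-1}L^{-\top}=\Sigma_0^{-1}+(\delta^{-2}-1)gg^\top .$$

**Lemma E.1 (Long-run spectrum).** Let $d=N$, and fix $h$, $\delta\in(0,1]$ and $\zeta>0$. There is $\nu>0$ with the following property. Let $\mathcal K$ be a compact set of invertible matrices with squared norm at most $\nu$. For all sufficiently small $\epsilon,\beta$ and every $U_0\in\mathcal K$, the trajectory from $B(0)=\alpha I$ and $W(0)=W_a(0)=\alpha\sqrt\epsilon\,U_0$ satisfies
$$\limsup_{t\to\infty}\big\|\alpha^2\epsilon\,(Z^\top Z)^{-1}-P_\delta\big\|\le\zeta .$$

### E.1 Proof of Lemma E.1

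**Step 1: Rescaling.** By (2) and (8), $CA^{-1}=\alpha(I+\epsilon F_\epsilon)$, where $F_\epsilon=F+O(\epsilon)$ and $F=LHL^{-1}$. Write
$$W=\alpha\sqrt\epsilon\,U,\qquad W_a=\alpha\sqrt\epsilon\,U_a,\qquad B=\alpha(I+\epsilon X),$$
$$Y=(U-U_a)/\epsilon,\qquad\Delta=U_aF_\epsilon-XU-Y .$$
Then $E=\alpha^2\epsilon^{3/2}\Delta A$ and $G=\alpha^2\epsilon^{3/2}\Delta L$. Let a prime denote the derivative in $\tau=\beta\epsilon t$. The flow and the conservation law become, exactly,
$$U_a'=Y,\qquad U'=\tfrac{\alpha^2}{\beta}(I+\epsilon X)^\top\Delta A,\qquad X'=\tfrac{\alpha^2}{\beta}\Delta AU^\top,\tag{9}$$
$$X+X^\top+\epsilon X^\top X=UU^\top-U_0U_0^\top.\tag{10}$$

**Step 2: Comparison solutions.** For $a\ge0$, let $S_a$ solve
$$S_a'=I-FS_a-S_aF^\top-aS_a,\qquad S_a(0)=(U_0^\top U_0)^{-1}.$$
The associated semigroup is $S\mapsto e^{-a\tau}e^{-F\tau}Se^{-F^\top\tau}$. It preserves the semidefinite order, and it decays exponentially because $F$ is similar to $H$. Hence $S_a(\tau)$ is positive definite and converges, uniformly on $\mathcal K$, to
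$$S_a(\infty)=\int_0^\infty e^{-au}e^{-Fu}e^{-F^\top u}\,du\succ0 .$$
This limit is continuous in $a$ and independent of $U_0$, and $L^{-1}S_0(\infty)L^{-\top}=P_\delta$. Choose $\nu>0$ with
$$\|L^{-1}S_\nu(\infty)L^{-\top}-P_\delta\|\le\zeta/2 .$$
Given $\mathcal K$, choose $b$ so that $2b^{-1}I\preceq S_a(\tau)\preceq(b/2)I$ for $a\in\{0,\nu\}$, all $\tau\ge0$ and all $U_0\in\mathcal K$.

Put $S=(U_a^\top U_a)^{-1}$. Let $[0,\tau_*)$ be the maximal interval on which
$$b^{-1}I\prec S\prec bI,\qquad\|X\|<b^2\|F\|_F+1,\qquad\|U-U_a\|<1.\tag{11}$$
These conditions hold at $\tau=0$. We work on this interval, with implied constants independent of $\epsilon,\beta,\tau_*$ and $U_0\in\mathcal K$.

**Step 3: The residual is small.** Since $K\succeq\alpha^2(1-\epsilon\nu)I$, Lemma A.2 applies with a rate at least $\lambda_0>0$, uniformly for small $\epsilon$. The quantity $\hat e=e/(\alpha^2\epsilon^{3/2})$ is comparable to $\|\Delta\|$. Also $Z-Z_a=\alpha\epsilon^{3/2}YL$, and $\|Y\|\le O(1)+\|\Delta\|$. Thus
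$$\tfrac{d}{dt}\hat e\le O(\beta)(1+\hat e)-\lambda_0\hat e .$$
As $\Delta(0)=U_0F_\epsilon$, for small $\beta$ we obtain
$$\|\Delta\|=O\big(\beta+e^{-\lambda_0t/2}\big),\qquad Y=O(1),\qquad U-U_a=O(\epsilon).\tag{12}$$

Call a term *negligible* if its norm has integral $O(\epsilon+\beta)$ over every $\tau$-interval of length at most one. Write $\simeq$ for equality up to such terms. The convolution of a negligible term with a fixed decaying exponential is $O(\epsilon+\beta)$, uniformly in $\tau$. Since $\int_0^\infty e^{-\lambda_0t/2}\,d\tau=O(\beta\epsilon)$, (9) and (12) show that $\Delta$, $\epsilon U'$ and $\epsilon X'$ are negligible.

**Step 4: The reduced flow.** Put $\tilde X=X-(U-U_a)U^\top=X+O(\epsilon)$. By (9), $X'=U'U^\top-\epsilon X^\top X'$, and so
$$\tilde X'=YU^\top-\epsilon X^\top X'-\epsilon Y(U')^\top .$$
With the definition of $\Delta$ and (10), this gives
$$U_a'\simeq U_aF-\tilde XU_a,\qquad\tilde X'\simeq U_aFU_a^\top-\tilde XU_aU_a^\top,\qquad\tilde X+\tilde X^\top\simeq U_aU_a^\top-U_0U_0^\top.\tag{13}$$
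Only the symmetric part of $\tilde X$ enters the derivative of $U_a^\top U_a$. Differentiating the inverse, we get
$$S'\simeq I-FS-SF^\top-T,\qquad T=U_a^{-1}U_0U_0^\top U_a^{-\top},\qquad0\preceq T\preceq\nu S .$$
Apply variation of constants to $S_0-S$ with the semigroup for $a=0$, and to $S-S_\nu$ with the semigroup for $a=\nu$. Up to negligible terms, the forcings are $T\succeq0$ and $\nu S-T\succeq0$. Hence
$$S_\nu-O(\epsilon+\beta)I\preceq S\preceq S_0+O(\epsilon+\beta)I.\tag{14}$$

**Step 5: The estimates hold for all time.** The matrix $U_a$ is square, so (11) gives $b^{-1}I\preceq U_aU_a^\top\preceq bI$. The second relation in (13) then gives
$$\|\tilde X\|_F'\le-b^{-1}\|\tilde X\|_F+b\|F\|_F+\text{a negligible term}.$$
Since $\tilde X(0)=0$, we get $\|X\|\le b^2\|F\|_F+O(\epsilon+\beta)$. Together with (12) and (14), this shows that all three conditions in (11) hold with a fixed margin when $\epsilon$ and $\beta$ are small. Therefore $\tau_*=\infty$.

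Finally, $\alpha^2\epsilon(Z^\top Z)^{-1}=L^{-1}SL^{-\top}+O(\epsilon)$. Let $\tau\to\infty$ in (14) and use the choice of $\nu$. ∎

### E.2 The two limiting spectra

**Standardised data.** At $\delta=1$ we have $P_1^{-1}=2H\Sigma_0=2(h\Sigma_0-I)$. Effective rank is scale invariant and continuous on nonzero matrices. We can therefore fix $h>\kappa$ so large that
$$\operatorname{ERank}(P_1^{-1/2})>\operatorname{ERank}(\Sigma_0^{1/2})-\eta\qquad\text{and}\qquad\psi(\kappa/h)<1+\eta .$$

**One quiet feature.** As $\delta\to0$,
$$\delta^2P_\delta\to\hat P=\int_0^\infty e^{-Hu}gg^\top e^{-Hu}\,du .$$
A null vector of $\hat P$ is orthogonal to every $H^jg$, so $\hat P\succ0$ by Lemma A.1. Put $\hat Q=\hat P^{-1}$. From $H\hat P+\hat PH=gg^\top$ we get
$$(H+hI)\hat Q(H+hI)=(H-hI)\hat Q(H-hI)+2h\,\hat Qgg^\top\hat Q .$$
The last term has rank one, while $H+hI\succeq hI$ and $\|H-hI\|=\kappa$. Weyl's inequality gives $h^2\lambda_{j+1}(\hat Q)\le\kappa^2\lambda_j(\hat Q)$. By Lemma A.3, $\operatorname{ERank}(\hat Q^{1/2})\le\psi(\kappa/h)$. We can thus fix $\delta_1\in(0,\eta)$ with $\operatorname{ERank}(P_{\delta_1}^{-1/2})<1+\eta$.

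**Conclusion.** Choose $\zeta$ so that both strict effective-rank inequalities persist for symmetric matrices within $2\zeta$ of $P_1$ and $P_{\delta_1}$, respectively. Let $\nu$ be the smaller of the two values supplied by Lemma E.1. Choose a compact set $\mathcal K_0$ of invertible matrices that contains $\Xi$ with probability at least $1-\eta$. Choose $\omega_0$ so that every matrix in $\omega_0\mathcal K_0$ has squared norm at most $\nu$. For $0<\omega\le\omega_0$, apply Lemma E.1 to $\mathcal K=\omega\mathcal K_0$ at $\delta=1$ and at $\delta=\delta_1$. Since $\operatorname{ERank}(Z)=\operatorname{ERank}((Z^\top Z)^{1/2})$, both conclusions of the theorem hold whenever $\Xi\in\mathcal K_0$. ∎
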